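\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\One}{\mathbf{1}}
\newcommand{\ep}{\epsilon}
\DeclareMathOperator{\Tdim}{Tdim}
\DeclareMathOperator{\Ldim}{Ldim}
\DeclareMathOperator{\rk}{rk}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{defn}[proposition]{Definition}

\title{Sharper closure bounds for threshold dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghazi, Golowich, Kumar and Manurangsi showed that aggregating $k$ binary classes of threshold dimension $d$ gives a class of threshold dimension at most $2^{O(kd\log k)}$, and asked whether the factor $\log k$ is needed. We prove an upper bound that implies theirs for every aggregation rule and removes this factor for rules with small integer weights. For majority vote it gives $2^{O(kd\log(2\min\{k,d\}))}$, so the worst case is $2^{\Theta(k)}$ for each fixed $d$. For unions and intersections we obtain the tight bound $2^{\Theta(kd)}$, uniformly in $k$ and $d$. The question for a worst-case rule remains open.
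\end{abstract}

\section{Introduction}
Consider classes $\cH_1,\dots,\cH_k\subseteq\{0,1\}^X$ on a common domain $X$, and a rule $G:\{0,1\}^k\to\{0,1\}$ for combining $k$ predictions, such as OR or majority. Choosing one hypothesis from each class and combining them pointwise produces the class
$$G(\cH_1,\dots,\cH_k):=\{x\mapsto G(h_1(x),\dots,h_k(x)) : h_c\in\cH_c\}.$$
We ask how large its threshold dimension (Definition~\ref{def:tdim}) can be when each $\cH_c$ has threshold dimension at most $d$.

For VC dimension the corresponding answer is $\Theta(kd\log k)$. The upper bound is due to Dudley~\cite{Dud}, and Eisenstat and Angluin~\cite{EA} showed that the logarithm is needed already for OR. Alon et al.~\cite{ABMS} studied the question for the Littlestone and threshold dimensions. Ghazi et al.~\cite{GGKM} improved their upper bounds to $O(kd\log k)$ and $2^{O(kd\log k)}$, respectively. They also constructed a rule attaining threshold dimension $2^{\Omega(kd)}$, and left the gap open. Their upper bound on threshold dimension comes from the Ramsey number for $2k$ colors and cliques of size $2d+1$. Yang and Mao~\cite{YM} recently proved that this number is $2^{\Theta(kd\log k)}$, so better Ramsey estimates cannot close the gap. Fox, Pach and Suk~\cite{FPS} obtained Ramsey bounds exponential in the number of colors when the neighborhoods in all colors together have bounded VC dimension, but here the dimension of each class is only bounded separately.

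To our knowledge, $2^{O(kd\log k)}$ has remained the best bound in terms of $k$ and $d$, even for OR and majority. We prove the following.
\begin{enumerate}
\item Suppose that $G$ is a weighted vote, of total weight $W$, among functions of $r$ inputs each (Definition~\ref{def:vote}). Then the threshold dimension of $G(\cH_1,\dots,\cH_k)$ is at most
$$\Big(2r+W\min\Big\{1,\frac{L}{kd}\Big\}\Big)^{O(kd)},$$
where $L=O(d^6)$ bounds the Littlestone dimensions of the classes and their duals (Proposition~\ref{prop:vote}). Every rule has such a representation with $r=k$ and $W=1$, which recovers the bound of~\cite{GGKM}. For majority we get $2^{O(kd\log(2\min\{k,d\}))}$, and $2^{O(kd)}$ when $L=O(d)$ (Corollary~\ref{cor:maj}).
\item If $G$ is OR or AND, the threshold dimension is at most $2^{O(kd)}$ for all $k$ and $d$ (Proposition~\ref{prop:or}). It can be $2^{\Omega(kd)}$ for each of OR, AND and majority (Proposition~\ref{prop:lb}). Thus unions, which need the logarithm for VC dimension, do not need it for threshold dimension.
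\end{enumerate}
We do not close the gap for every rule. For parity, for example, our bound is that of~\cite{GGKM}.

\section{Closure bounds for weighted votes}
\subsection{Preliminaries}
We write $[n]=\{1,\dots,n\}$. Logarithms and entropies are in base $2$, and all implied constants are absolute. The binary entropy function satisfies $h(p)\le p\log(e/p)$.

\begin{defn}[Threshold dimension]\label{def:tdim}
A {\normalfont ladder} of length $n$ in a class $\cH$ consists of $h_1,\dots,h_n\in\cH$ and $x_1,\dots,x_n\in X$ with $h_i(x_j)=\One[i\ge j]$ for all $i,j$. The maximum length of a ladder is denoted $\Tdim(\cH)$.
\end{defn}

\begin{defn}[Littlestone dimension \cite{Lit}]
Label the internal nodes of a complete binary tree by points of $X$. Each hypothesis determines a path from the root, turning left at points where it is $0$ and right where it is $1$. The maximum depth of a labeled tree in which every leaf is reached by some member of $\cH$ is denoted $\Ldim(\cH)$. We write $\Ldim^*(\cH)$ for the Littlestone dimension of the dual class $\{h\mapsto h(x):x\in X\}$.
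\end{defn}

If a point splits a class of finite Littlestone dimension into two nonempty parts, then one part has strictly smaller Littlestone dimension. We also use two known bounds.

\begin{lemma}[\cite{GGKM}, Proposition 2.3]\label{lem:ldim}
If $\Ldim(\cH_c)\le L$ for all $c\in[k]$, then $\Ldim(G(\cH_1,\dots,\cH_k))=O(kL\log(2k))$ for every rule $G$.
\end{lemma}

\begin{lemma}[\cite{Ter}, Theorem 1.1]\label{lem:terry}
If $\Tdim(\cH)\le d$, where $d\ge1$, then $\Ldim(\cH)=O(d^6)$.
\end{lemma}

Reversing the order of a ladder shows that a class and its dual have the same threshold dimension. Hence Lemma~\ref{lem:terry} also bounds $\Ldim^*(\cH)$.

We regard a Boolean matrix as the class of its rows. A ladder of length $N$ in $G(\cH_1,\dots,\cH_k)$ gives $N\times N$ Boolean matrices $M_1,\dots,M_k$ with
\begin{equation}\label{eq:gt}
G(M_1(x,y),\dots,M_k(x,y))=\One[x\ge y]\qquad\forall x,y\in[N].
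\end{equation}
Here $M_c(x,y)$ is the value of the $c$th constituent of the $x$th hypothesis at the $y$th point. Each of $\Tdim$, $\Ldim$ and $\Ldim^*$ is no larger for $M_c$ than for $\cH_c$. For a matrix $P$ and signed measures $\mu,\nu$ on $[N]$, we put $P(\mu,\nu):=\sum_{x,y}\mu(x)\nu(y)P(x,y)$.

\subsection{Improved bounds}
\begin{defn}[Weighted vote]\label{def:vote}
Let $r\ge1$. A rule $G$ is an {\normalfont $(r,W)$-vote} if there are functions $g_1,\dots,g_m:\{0,1\}^k\to\{0,1\}$, each depending on at most $r$ coordinates, and real weights with $\sum_j|w_j|\le W$, such that
$$\sum_j w_j\big(g_j(u)-g_j(v)\big)\ge1\qquad\text{whenever } G(u)=1\text{ and }G(v)=0.$$
\end{defn}

\begin{proposition}\label{prop:vote}
Let $G$ be an $(r,W)$-vote and let $d,L\ge1$ be integers. Suppose that $\Tdim(\cH_c)\le d$ and $\Ldim(\cH_c),\Ldim^*(\cH_c)\le L$ for all $c\in[k]$. Then
$$\Tdim(G(\cH_1,\dots,\cH_k))\le\Big(2r+W\min\Big\{1,\frac{L}{kd}\Big\}\Big)^{O(kd)}.$$
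\end{proposition}

A linear threshold function with integer weights $w_c$ is a $(1,\sum_c|w_c|)$-vote. Together with Lemma~\ref{lem:terry}, this gives the following.

\begin{corollary}\label{cor:maj}
Let $\Tdim(\cH_c)\le d$ for all $c$, and let $G(u)=\One[\sum_cw_cu_c\ge\theta]$ with integer weights satisfying $\sum_c|w_c|\le W$. Then
$$\Tdim(G(\cH_1,\dots,\cH_k))\le(2d+W/k)^{O(kd)}.$$
If $W\le k$, as for majority, the threshold dimension is at most $2^{O(kd\log(2\min\{k,d\}))}$. If in addition the classes and their duals have Littlestone dimension $O(d)$, it is at most $2^{O(kd)}$.
\end{corollary}

The proof of Proposition~\ref{prop:vote} starts with the neighborhood argument of Erd\H{o}s and Szekeres~\cite{ES}, which also underlies the bound of~\cite{GGKM}. We follow only neighborhoods of density at least $\ep/2$, so each step costs about $\log(1/\ep)$ in place of $\log k$. What remains of each $M_c$ is then nearly symmetric. We show that these small asymmetries, summed over all scales, cannot produce the order in~\eqref{eq:gt}.

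Fix matrices satisfying~\eqref{eq:gt} and a number $\ep\in(0,1]$. In order to halve sets exactly, we work in the real interval $\Omega=(0,N]$. Matrices are extended by $M(x,y):=M(\lceil x\rceil,\lceil y\rceil)$, and a measure on $\Omega$ is viewed as a measure on $[N]$ through the map $x\mapsto\lceil x\rceil$. A {\it cell} is a nonempty finite union of intervals $(a,b]\subseteq\Omega$, and $|V|$ denotes the length of a cell $V$. We call $V$ {\it $\ep$-symmetric} if
$$\big|\{y\in V:M_c(x,y)\ne M_c(y,x)\}\big|\le\ep|V|\qquad\forall c\in[k],\ x\in V.$$
Let $\rk_c(V)$ be the largest $\ell$ for which there are $z_1,\dots,z_\ell\in V$ with $M_c(z_i,z_j)=\One[i>j]$ for all $i\ne j$. The rows $z_2,z_4,\dots$ and columns $z_1,z_3,\dots$ give a ladder of length $\lfloor\ell/2\rfloor$, so $1\le\rk_c(V)\le2d+1$. Set
$$\Lambda:=\log(2e/\ep),\qquad \Psi(V):=\log|V|-\Lambda\sum_c\rk_c(V).$$

\begin{lemma}\label{lem:sym}
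Every cell $V$ has a finite partition into $\ep$-symmetric cells such that the part $V'$ containing a uniformly random point of $V$ satisfies $\E\Psi(V')\ge\Psi(V)$.
\end{lemma}
\begin{proof}
If $V$ is not $\ep$-symmetric, there are $c\in[k]$, $x\in V$ and $b\in\{0,1\}$ for which
$$S:=\{y\in V:M_c(x,y)=b,\ M_c(y,x)=1-b\}$$
has relative length $p>\ep/2$. A sequence witnessing $\rk_c(S)$ can be extended by $x$, at the end if $b=1$ and at the beginning if $b=0$. Hence $\rk_c(S)\le\rk_c(V)-1$. Split $V$ into $S$ and $V\setminus S$. No rank increases, and the expected sum of ranks decreases by at least $p$. The expected logarithm of the length decreases by $h(p)\le p\Lambda$. Thus the expectation of $\Psi$ does not decrease.

Repeat this on any part that is not $\ep$-symmetric. Every part is the intersection of $V$ with a union of intervals $(i-1,i]$, so the process terminates.
\end{proof}

We now define random nested $\ep$-symmetric cells $V_0\supseteq V_1\supseteq\cdots$. Fix one partition as in Lemma~\ref{lem:sym} for each cell, and draw $z$ uniformly from $\Omega$. Let $V_0$ be the part of $\Omega$ containing $z$. Given $V_t$, cut it into a left half $V_t^-$ and a right half $V_t^+$ of equal length, partition each half, and let $V_{t+1}$ be the part containing $z$. Halving decreases $\Psi$ by at most $1$, and the sum of ranks lies between $k$ and $k(2d+1)$. Therefore
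\begin{equation}\label{eq:size}
\E\log(N/|V_t|)\le t+2kd\Lambda.
\end{equation}
For $a,b\in\{+,-\}$, let $V_t^{ab}$ be the union of the halves $S^b$ over all parts $S$ of $V_t^a$. These four sets partition $V_t$ and have equal length. Write $U_t$, $U_t^a$ and $U_t^{ab}$ for the uniform distributions on $V_t$, $V_t^a$ and $V_t^{ab}$.

The main estimate is the next lemma, whose proof is deferred to Section~\ref{sec:potential}. Its bound does not depend on the number $T$ of scales.

\begin{lemma}\label{lem:main}
Let $P$ be an $N\times N$ Boolean matrix with $\Ldim(P),\Ldim^*(P)\le K$, where $K\ge1$, and let $\delta\in(0,1]$. Suppose that for every $t$, every outcome of $V_t$ and every $x\in V_t$, both $P(x,\cdot)$ and $P(\cdot,x)$ have mean at most $\delta$ under $U_t$. Then $A:=P-P^{\top}$ satisfies, for every $T$,
$$\Big|\,\E\sum_{t=0}^{T-1}A(U_t^{+-},U_t^{-+})\Big|=O\big(K\sqrt\delta\log(2/\delta)\big).$$
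\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:vote}]
Put $\omega:=W\min\{1,L/(kd)\}$ and $\ep:=(2r+\omega)^{-C}$, where $C\ge1$ is an absolute constant to be chosen. Let $\delta:=r\ep\le1$ and $T:=kd$. Since $\Lambda=O(\log(2r+\omega))$, it suffices to derive a contradiction from
\begin{equation}\label{eq:large}
\log N\ge2(T+2kd\Lambda)+3.
\end{equation}
With $g_j$ and $w_j$ as in Definition~\ref{def:vote}, define
$$Q_j(x,y):=g_j(M_1(x,y),\dots,M_k(x,y)),\qquad P_j(x,y):=Q_j(x,y)\big(1-Q_j(y,x)\big),$$
and let $A_j:=P_j-P_j^\top=Q_j-Q_j^\top$. By~\eqref{eq:gt}, the sum $\sum_jw_jA_j(x,y)$ is at least $1$ if $\lceil x\rceil>\lceil y\rceil$. It is $0$ if $\lceil x\rceil=\lceil y\rceil$.

Independent points $x\sim U_t^{+-}$ and $y\sim U_t^{-+}$ always satisfy $x>y$, and they have the same ceiling with probability at most $4/|V_t|$. For $t<T$, Markov's inequality with~\eqref{eq:size} and~\eqref{eq:large} shows that $|V_t|\ge8$ with probability at least $1/2$. Consequently
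\begin{equation}\label{eq:lower}
\sum_jw_j\,\E\sum_{t=0}^{T-1}A_j(U_t^{+-},U_t^{-+})\ge\frac T4.
\end{equation}

If $P_j(x,y)=1$ or $P_j(y,x)=1$, then $M_c(x,y)\ne M_c(y,x)$ for one of the at most $r$ coordinates $c$ on which $g_j$ depends. As $V_t$ is $\ep$-symmetric, $P_j$ satisfies the density hypothesis of Lemma~\ref{lem:main}. Moreover, each of $P_j$ and $P_j^\top$ is an entrywise Boolean function of at most $2r$ of the matrices $M_c$ and $M_c^\top$. By Lemma~\ref{lem:ldim} we may take $K=O(r^2L)$. The density hypothesis also gives $|A_j(U_t^{+-},U_t^{-+})|\le4\delta$ for each $t$. Combining the two bounds,
$$\Big|\,\E\sum_{t=0}^{T-1}A_j(U_t^{+-},U_t^{-+})\Big|=O\big(r^2\delta^{1/4}\min\{T,L\}\big).$$
Substituting into~\eqref{eq:lower} and dividing by $T$, we obtain
$$1\le C_0\,r^2\omega\,\delta^{1/4}\le C_0\,(2r+\omega)^{4-C/4}$$
for an absolute constant $C_0$ independent of $C$. Since $2r+\omega\ge2$, this is false once $C$ is large enough.
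\end{proof}

\subsection{A concave potential for sparse matrices}\label{sec:potential}
The sum in Lemma~\ref{lem:main} is a dyadic analogue of the Hilbert transform, in the spirit of Petermichl~\cite{Pet}. Jing~\cite{Jing}, following an idea of Tao, used the Hilbert transform to bound the length of ladders for inner products. We bound our sum by making it telescope against a concave function, as in Burkholder's method~\cite{Bur}. To build that function we chain the good partitions of Malliaris and Shelah~\cite{MS} over all accuracies. Chaining was used for Littlestone classes, for a different purpose, in~\cite{ABD}.

\begin{lemma}\label{lem:potential}
Let $P$ be an $N\times N$ Boolean matrix with $\Ldim(P),\Ldim^*(P)\le K$, and let $\delta\in(0,1]$. There is a concave function $\Phi$ on the probability measures on $[N]$, with $0\le\Phi\le O(K\sqrt\delta\log(2/\delta))$, that has the following property. If $\mu_1,\dots,\mu_4$ are probability measures whose average $\pi$ satisfies $P(\pi,\pi)\le\delta$, and $\sigma,\sigma'$ lie in the convex hull of the differences $\mu_a-\mu_b$ with $a,b\in[4]$, then
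$$|P(\sigma,\sigma')|\le\Phi(\pi)-\frac14\sum_{a=1}^4\Phi(\mu_a).$$
\end{lemma}
\begin{proof}
Put $\eta_j:=4^{-j}\delta$ and $\lambda_j:=2\log(e/\eta_j)$. For nonempty $S\subseteq[N]$, let $\ell(S)$ be the Littlestone dimension of the rows of $P$ indexed by $S$. A {\it chain} is a sequence $\cP=(\cP_1,\cP_2,\dots)$ of partitions of $[N]$, each refining the preceding one. Writing $H_\pi(\cP_j)$ for the entropy of $\cP_j$ under $\pi$, define
$$J(\cP,\pi):=\sum_{j\ge1}2^{-j}\Big(H_\pi(\cP_j)+\lambda_j\sum_{S\in\cP_j}\pi(S)\ell(S)\Big),\qquad\varphi(\pi):=\min_{\cP}J(\cP,\pi).$$
The minimum exists because the chains form a compact set in the product topology and the series converges uniformly. As a minimum of concave functions, $\varphi$ is concave. The chain of one-part partitions shows that $0\le\varphi\le O(K\log(2/\delta))$. Define $\varphi^*$ in the same way from $P^\top$, and set
$$\Phi:=128\sqrt\delta\,(\varphi+\varphi^*).$$

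Now fix $\mu_1,\dots,\mu_4$, and let $\cP$ and $\cP^*$ attain $\varphi(\pi)$ and $\varphi^*(\pi)$. Parts of $\pi$-measure zero are ignored below. We claim that on each $S\in\cP_j$, every column of $P$ is constant outside a set of measure at most $\eta_j\pi(S)$.

Otherwise some column splits $S$ into two sets, both of relative measure greater than $\eta_j$. One of them, say $S'$, has $\ell(S')\le\ell(S)-1$. Let $p:=\pi(S')/\pi(S)$. For every $i\ge j$, split the parts of $\cP_i$ according to membership in $S'$. The result is again a chain. Since $\cP_i$ refines $\cP_j$, its entropy increases by at most $\pi(S)h(p)$. None of the terms involving $\ell$ increases, and the one with index $j$ decreases by at least $\lambda_jp\,\pi(S)$. Hence $J$ changes by at most
$$2^{-j}\pi(S)\big(2h(p)-\lambda_jp\big)\le2^{-j}\pi(S)\,p\,\big(2\log(e/p)-\lambda_j\big)<0.$$
This contradicts minimality and proves the claim. The same holds for every row on the parts of $\cP_j^*$.

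Let $S\in\cP_j$ and $S^*\in\cP_j^*$, and draw $x,y$ independently from $\pi$ conditioned on $S$ and on $S^*$. By the claim there are Boolean functions $g$ and $g^*$ such that $P(x,y)$ differs from each of $g(y)$ and $g^*(x)$ with probability at most $\eta_j$. For some $x_0$ we then have $\Pr_y[g(y)\ne g^*(x_0)]\le2\eta_j$. So $P(x,y)$ differs from the constant $g^*(x_0)$ with probability at most $3\eta_j$. These constants define a Boolean matrix $f_j$, constant on each $S\times S^*$, with
$$\Pr_{\pi\times\pi}[f_j\ne P]\le3\eta_j.$$
As $P(\pi,\pi)\le\delta$, this inequality also holds for $f_0:=0$. The difference $D_j:=f_j-f_{j-1}$ is constant on each $S\times S^*$, and its mean square under $\pi\times\pi$ is at most $15\eta_j$. For large $j$ we have $f_j=P$ on the support of $\pi\times\pi$. Since $\sigma$ and $\sigma'$ vanish outside the support of $\pi$, the Cauchy--Schwarz inequality gives
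\begin{equation}\label{eq:cs}
|P(\sigma,\sigma')|\le\sum_{j\ge1}|D_j(\sigma,\sigma')|\le\sum_{j\ge1}4\sqrt{\eta_j}\,\Big(\sum_{S\in\cP_j}\frac{\sigma(S)^2}{\pi(S)}\Big)^{1/2}\Big(\sum_{S\in\cP^*_j}\frac{\sigma'(S)^2}{\pi(S)}\Big)^{1/2}.
\end{equation}

Let $I_j:=H_\pi(\cP_j)-\frac14\sum_aH_{\mu_a}(\cP_j)$, and define $I_j^*$ likewise from $\cP_j^*$. The function $\psi(u):=u\log u-(u-1)\log e$ has $\psi(1)=\psi'(1)=0$ and $\psi''\ge1/4$ on $(0,4]$. Because $\mu_a\le4\pi$,
$$I_j=\frac14\sum_a\sum_{S\in\cP_j}\pi(S)\,\psi\Big(\frac{\mu_a(S)}{\pi(S)}\Big)\ge\frac1{32}\sum_a\sum_{S\in\cP_j}\frac{(\mu_a(S)-\pi(S))^2}{\pi(S)}.$$
It follows that $\sum_{S\in\cP_j}\sigma(S)^2/\pi(S)\le64I_j$ when $\sigma=\mu_a-\mu_b$, and by convexity for every $\sigma$ in the convex hull. The analogous bound holds for $\sigma'$ and $I_j^*$. Thus~\eqref{eq:cs} yields
$$|P(\sigma,\sigma')|\le128\sqrt\delta\sum_{j\ge1}2^{-j}(I_j+I_j^*).$$
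Finally, the terms of $J$ involving $\ell$ are linear in the measure, so
$$\sum_{j\ge1}2^{-j}I_j=J(\cP,\pi)-\frac14\sum_aJ(\cP,\mu_a)\le\varphi(\pi)-\frac14\sum_a\varphi(\mu_a).$$
Adding the corresponding inequality for $\varphi^*$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Write $\E_t$ for expectation conditioned on $V_t$. By construction,
$$\E_tU_{t+1}=U_t,\qquad U_t^a=\tfrac12(U_t^{a+}+U_t^{a-}),\qquad\E_tU_{t+1}^b=\tfrac12(U_t^{+b}+U_t^{-b}).$$
Hence
\begin{equation}\label{eq:quarters}
U_t^{+-}-U_t^{-+}=(U_t^+-U_t^-)-\E_t(U_{t+1}^+-U_{t+1}^-).
\end{equation}
Let $R_t(\mu,\nu):=A(\mu-U_t,\nu-U_t)$. Since $A$ is antisymmetric,
$$A(\mu,\nu)=A(\mu-\nu,U_t)+R_t(\mu,\nu).$$
Also $R_t(U_t^+,U_t^-)=0$, because $U_t^+-U_t=-(U_t^--U_t)$. With $s_t:=A(U_t^+,U_t^-)$, identity~\eqref{eq:quarters} therefore gives
\begin{equation}\label{eq:telescope}
A(U_t^{+-},U_t^{-+})=s_t-\E_ts_{t+1}+R_t(U_t^{+-},U_t^{-+})+\E_tR_t(U_{t+1}^+,U_{t+1}^-).
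\end{equation}

Take $\Phi$ from Lemma~\ref{lem:potential}, and put $\Delta_t:=\Phi(U_t)-\E_t\Phi(U_{t+2})$. First apply that lemma to the four measures $U_t^{ab}$. Their average is $U_t$, and $P(U_t,U_t)\le\delta$. Each $V_t^{ab}$ is a disjoint union of outcomes of $V_{t+2}$, so concavity gives
$$|R_t(U_t^{+-},U_t^{-+})|\le2\Big(\Phi(U_t)-\frac14\sum_{a,b}\Phi(U_t^{ab})\Big)\le2\Delta_t.$$
Next apply it to $U_t,U_t,U_{t+1}^+,U_{t+1}^-$, whose average is $\pi=\frac12(U_t+U_{t+1})$. Since $V_{t+1}\subseteq V_t$, the density hypothesis bounds each of the four terms in the expansion of $P(U_t+U_{t+1},U_t+U_{t+1})$ by $\delta$. Thus $P(\pi,\pi)\le\delta$. Concavity gives $\E_t\Phi(\pi)\le\Phi(U_t)$ and $\frac12\E_t[\Phi(U_{t+1}^+)+\Phi(U_{t+1}^-)]\ge\E_t\Phi(U_{t+2})$. Hence
$$\E_t|R_t(U_{t+1}^+,U_{t+1}^-)|\le2\,\E_t\Big[\Phi(\pi)-\tfrac12\Phi(U_t)-\tfrac14\Phi(U_{t+1}^+)-\tfrac14\Phi(U_{t+1}^-)\Big]\le\Delta_t.$$

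Now sum the expectation of~\eqref{eq:telescope} over $t<T$. We have $|s_t|\le2\delta$ for every $t$, and $\sum_{t<T}\E\Delta_t\le2\sup\Phi$ by telescoping. The sum is therefore at most $4\delta+6\sup\Phi$ in absolute value, as required.
\end{proof}

\section{Closure bounds for unions and intersections}
For OR and AND, a separate argument removes the logarithm in Corollary~\ref{cor:maj} altogether. It does not use Littlestone dimension.

\begin{proposition}\label{prop:or}
Let $G$ be OR or AND, and let $\Tdim(\cH_c)\le d_c$ for positive integers $d_1,\dots,d_k$. Then
$$\Tdim(G(\cH_1,\dots,\cH_k))\le2^{O(d_1+\dots+d_k)}.$$
\end{proposition}

Let $N=2^n$, and identify $[N]$, from left to right, with the leaves of a complete binary tree. For an internal node $v$, let $|v|$ be its depth, and let $Y_v^-$ and $Y_v^+$ be the leaves below its left and right child. For a set $\cA$ of internal nodes put $\|\cA\|:=\sum_{v\in\cA}2^{-|v|}$. This is the expected number of nodes of $\cA$ on the path to a uniformly random leaf. A matrix $M$ is {\it triangular} if $M(x,y)=0$ whenever $x<y$. A row $x$ {\it covers} a column $y$ if $M(x,y)=1$. The following lemma limits the number of nodes at which a few rows cover many columns.

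\begin{lemma}\label{lem:cover}
Let $d,q$ be positive integers, let $\beta\in(0,1]$, and let $M$ be triangular with $\Tdim(M)\le d$. Suppose that each $v\in\cA$ has a list of $q$ rows in $Y_v^+$, possibly with repetitions, that together cover at least a $\beta$ fraction of the columns in $Y_v^-$. Then
$$\|\cA\|=O\Big(\frac d\beta\log\frac{2q}\beta\Big).$$
\end{lemma}
\begin{proof}
Let $y$ be a uniformly random leaf. Call $v\in\cA$ a {\it hit} if $y\in Y_v^-$ and some row in the list of $v$ covers $y$. The expected number of hits is at least $\beta\|\cA\|/2$.

Walk down the path to $y$ and select nodes $v_1,u_1,v_2,u_2,\dots$ as follows, stopping when the required node does not exist. Let $v_i$ be the first hit strictly below $u_{i-1}$ (for $i=1$, the first hit), and let $x_i$ be the first row in its list that covers $y$. Let $u_i$ be the first node strictly below $v_i$ at which the path turns left and for which some column $y_i\in Y_{u_i}^+$ is covered by each of $x_1,\dots,x_i$.

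Suppose that $\ell\ge1$ rows are selected. Then
$$x_1>y_1>x_2>\dots>y_{\ell-1}>x_\ell>y.$$
The row $x_i$ covers $y$ and every $y_j$ with $j\ge i$. As $M$ is triangular, it covers no $y_j$ with $j<i$. Read in reverse order, these rows and columns form a ladder, so $\ell\le d$.

Define a record $\tau(y):=(g_1,a_1,\dots,g_d,a_d)$. For $i\le\ell$, the positive integers $g_i$ specify that $v_i$ is the $(g_1+\dots+g_i)$th node of $\cA$ on the path, and $a_i\in[q]$ is the position of $x_i$ in its list. For $i>\ell$, set $g_i=0$ and $a_i=1$. A nonnegative integer random variable of mean $m$ has entropy at most $\log(e(1+m))$, and $\sum_i\E g_i\le\|\cA\|$. By concavity of the logarithm,
$$H(\tau)\le d\log\big(eq(1+\|\cA\|/d)\big).$$

Call a node $v$ on the path {\it forced} if no leaf of $Y_v^+$ has record $\tau(y)$. We claim that every hit $v$ that was not selected is forced. Let $v_i$ be the last of $v_1,\dots,v_\ell$ above $v$. Either $u_i$ does not exist or it lies below $v$, since otherwise $v_{i+1}$ would also be above $v$. The path turns left at $v$, so by the choice of $u_i$ no column in $Y_v^+$ is covered by each of $x_1,\dots,x_i$. However, a leaf of $Y_v^+$ shares the path of $y$ down to $v$. If it had the same record, it would have the same $v_1,\dots,v_i$ and $x_1,\dots,x_i$, and would be covered by each of these rows. This proves the claim.

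Reveal $\tau(y)$, and then the $n$ turns of the path in order. The record and the earlier turns determine whether the current node is forced. If it is, the next turn has no entropy. At most $2d$ nodes are selected, so
$$n=H(y)\le H(\tau)+n-\big(\beta\|\cA\|/2-2d\big).$$
With $s:=\beta\|\cA\|/d$, this gives $s/2\le\log(4eq/\beta)+\log(1+s)$. Hence $s=O(\log(2q/\beta))$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:or}]
Let $p_v(M)$ be the fraction of ones in the block $Y_v^+\times Y_v^-$ of $M$. We first show that every triangular $M$ with $\Tdim(M)\le d$ satisfies
\begin{equation}\label{eq:density}
\sum_v2^{-|v|}p_v(M)=O(d).
\end{equation}
For $j\ge1$ let $\cA_j:=\{v:4^{-j}<p_v(M)\le4^{1-j}\}$. In the block of a node $v\in\cA_j$, call a row or column {\it heavy} if at least a $4^{-j-1}$ fraction of its entries are ones. The ones lying in a row or column that is not heavy occupy at most a $4^{-j}/2$ fraction of the block. Hence the fractions of heavy rows and of heavy columns have product at least $4^{-j}/2$, and one of them is at least $2^{-j}/\sqrt2$.

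Suppose this holds for the columns. A list of $q=4^{j+1}$ independent random rows of the block covers each heavy column with probability at least $1-1/e$. Some list therefore covers at least a $\beta=2^{-j-2}$ fraction of the columns. By Lemma~\ref{lem:cover}, such nodes contribute $O(dj2^j)$ to $\|\cA_j\|$. For the remaining nodes, apply the same argument to the matrix $(x,y)\mapsto M(N+1-y,N+1-x)$. This matrix is triangular, has the same threshold dimension, and exchanges the rows and columns of blocks at mirror-image nodes. Thus $\|\cA_j\|=O(dj2^j)$, and summing $4^{1-j}\|\cA_j\|$ over $j$ proves~\eqref{eq:density}.

Now suppose that~\eqref{eq:gt} holds with $G=\mathrm{OR}$ and $N=2^n$. Every $M_c$ is triangular, and $\sum_cp_v(M_c)\ge1$ at every node. Hence
$$n=\sum_v2^{-|v|}\le\sum_c\sum_v2^{-|v|}p_v(M_c)=O(d_1+\dots+d_k).$$
Shortening a ladder to a power of two loses at most a factor of $2$, so the bound for OR follows.

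Complementing a class changes its threshold dimension by at most $1$. Indeed, the complement of a ladder of length $\ell$ becomes a ladder of length $\ell-1$ after deleting its zero row and column and reversing the order. The bound for AND now follows from De Morgan's law.
\end{proof}

We finish with a matching lower bound. The construction in \cite[Proposition 3.4]{GGKM} compares numbers digit by digit, using a rule designed for that purpose. We use the same idea, but move the equality tests into the classes so that the rule can be OR. As in that construction, the dependence on $d$ comes from the following lemma.

\begin{lemma}[\cite{ABMS}, Theorem 2.2; see \cite{GGKM}, Lemma 3.3]\label{lem:abms}
For $d\ge6$ there are two square Boolean matrices of order $2^{\lfloor d/5\rfloor}$, each of threshold dimension at most $d$, whose entrywise OR is $\One[x\ge y]$.
\end{lemma}

\begin{proposition}\label{prop:lb}
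Let $k\ge3$ and $d\ge2$, and let $G$ be OR, AND or strict majority. There are classes $\cH_1,\dots,\cH_k$ with $\Tdim(\cH_c)\le d$ and $\Ldim(\cH_c),\Ldim^*(\cH_c)=O(d)$ such that $\Tdim(G(\cH_1,\dots,\cH_k))\ge2^{\Omega(kd)}$. For OR and majority this also holds with $d=1$.
\end{proposition}
\begin{proof}
We first treat OR, for all $k\ge2$ and $d\ge1$. Order $[B]^m$ lexicographically. For a $B\times B$ Boolean matrix $Z$ and $j\in[m]$, define
$$Z^{(j)}(x,y):=\One[x_i=y_i\text{ for all }i<j]\cdot Z(x_j,y_j).$$
This matrix is block diagonal, and each block is obtained from $Z$ by repeating rows and columns. A ladder has an all-ones row and an all-ones column, so it lies in one block. Thus $\Tdim(Z^{(j)})\le\Tdim(Z)$. At most $B$ distinct rows have a one in any given column, and vice versa. Hence both Littlestone dimensions of $Z^{(j)}$ are at most $1+\log B$.

If the OR of $Z_1,\dots,Z_s$ is $\One[a>b]$, then the OR of the $sm$ matrices $Z_i^{(j)}$ is $\One[x>y]$, which has threshold dimension $B^m-1$. For $d<6$, take $B=2$, $s=1$ and $m=k$. For $d\ge6$, add a zero first row and a zero last column to the matrices of Lemma~\ref{lem:abms}, and take $B=2^{\lfloor d/5\rfloor}+1$, $s=2$ and $m=\lfloor k/2\rfloor$. Any unused class consists of the zero function. In both cases $B^m-1\ge2^{\Omega(kd)}$.

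For AND, complement the classes constructed for $k$ and $d-1$. The resulting matrix is $\One[x\le y]$, which has threshold dimension $B^m$. For majority, fixing $\lfloor k/2\rfloor$ inputs to the constant $1$ leaves the OR of the other $\lceil k/2\rceil\ge2$ inputs.
\end{proof}

\section{Future work}
The main remaining question is whether the bound $2^{O(kd)}$ holds for every rule. The proof of Proposition~\ref{prop:vote} uses linearity to treat each $g_j$ separately, and parity is a natural first case in which this gains nothing.

For majority, a factor of $\log(2\min\{k,d\})$ still separates the exponents in Corollary~\ref{cor:maj} and Proposition~\ref{prop:lb}. Its dependence on $d$ comes only from the ratio $L/d$. Terry~\cite{Ter} also announces the bound $L=O(d\log^2d)$, which we have not used. With Proposition~\ref{prop:vote} it would reduce the factor to $O(\log\log d)$ for large $d$. We do not know whether it can be made constant.

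\end{document}
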